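\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\ob}{\overline{b}}
\newcommand{\ub}{\underline{b}}
\newcommand{\oG}{\overline{G}}
\newcommand{\uG}{\underline{G}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{No Adversary Is Weak Enough:\\ More Data Hurts Expressive Robust Models\\ on Generic Noise-Free Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

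\begin{document}
\maketitle

\begin{abstract}
Min, Chen and Karbasi showed, in two stylized models, that more training data can raise the clean test error of adversarial training when the adversary is about as strong as the signal. They suggested that the effect may be ubiquitous. We prove that for expressive models it is generic and needs no strong adversary. Take any dimension $d\ge2$ and any smooth noise-free problem whose decision boundary has nonzero weighted mean curvature almost everywhere. For every sufficiently small perturbation radius, there is a sample size at which the expected clean error is lower than at \emph{all} sufficiently large sample sizes, by a factor of at least $1.14$. The result covers general norms and the 0-1, hinge, logistic and exponential losses. It holds for the error near the boundary under every tiebreak, and for the total error under every tiebreak that predicts from nearby labels. The factor is unbounded when ties are broken by a good standard classifier. For linear classifiers with the 0-1 loss, we give a model in which the factor tends to $\pi/2$ in one dimension and to $\Omega(\sqrt{d/\log d})$ in $d$ dimensions. The main tool is a proof that maximum matchings between two Poisson half-spaces forget their boundary conditions at every intensity.
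\end{abstract}

\section{Introduction}

Adversarial training \cite{madry} is the standard way of protecting a classifier against small perturbations of its input. It often lowers the accuracy on unperturbed data \cite{tsipras}. Since robust learning can require many samples \cite{schmidt}, one may hope that a larger training set will reduce this cost.

Min, Chen and Karbasi \cite{min} showed that a larger training set can do the opposite. For a Gaussian mixture with a linear loss they found three regimes. More data helps against a weak adversary, produces a double descent against a medium one, and eventually hurts against a strong one. In their discrete Manhattan model, more data always hurts once the radius exceeds the distance between the classes. On the basis of further experiments, they proposed that the effect may extend across models and losses.

In both models the harm requires a perturbation comparable to the signal, whereas adversarial training is meant for small perturbations. One could therefore read these results as a warning about a badly chosen radius on special distributions. This paper asks whether more data hurts on a \emph{typical} problem, against an \emph{arbitrarily weak} adversary.

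\subsection{Our Contributions}

We study noise-free problems with a smooth input density and a smooth decision boundary. Let $\eps$ be the perturbation radius, $\Per$ the density-weighted area of the boundary, and $L_n$ the expected clean error after training on $n$ points.

\begin{itemize}
\item For \textbf{expressive models}, a generic problem has no weak adversary regime. For all small $\eps$, the error is at most $0.877\,\eps\Per$ at some $n$ of order $\eps^{-d}$, and at least $(1-o(1))\,\eps\Per$ at every $n\ge\eps^{-3d-4}$ (Theorem~\ref{thm:main}). The constant does not depend on the distribution, dimension, norm or loss.
\item With an \textbf{informed tiebreak}, which follows a good standard classifier wherever the training objective allows, the error rises by a factor that diverges as $\eps\to0$ (Theorem~\ref{thm:patch}).
\item For \textbf{linear classifiers with the 0-1 loss}, we find the two plateaus of the learning curve in a concrete model. The rise happens at $n=\eps^{-3+o(1)}$ in every dimension, and its size is unbounded as the dimension grows (Theorem~\ref{thm:linear}).
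\end{itemize}

In all three cases the rise is permanent. No amount of further data recovers the earlier accuracy.

\section{Related Work}

The closest results are those of \cite{min} and the companion paper \cite{chen}, which studies the gap between robust and standard models. Hayes \cite{hayes} revisited the Gaussian model and showed that the linear loss can yield Bayes-optimal classification even at large radii. High-dimensional asymptotics for robust linear classifiers appear in \cite{javanmard,taheri}. Raghunathan et al.\ \cite{raghunathan} constructed a problem on which robust training generalizes worse than standard training at small sample sizes. Without an adversary, empirical risk minimization can be non-monotone on suitably chosen distributions \cite{loog}, although every classification rule can be made monotone \cite{bousquet}. We know of no earlier proof that more data hurts on a generic family of distributions at all small radii.

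Robust classification over all functions reduces to bipartite matching \cite{bhagoji,yang}. Its population version has been related to curvature and perimeter \cite{trillos,bungert}. For deterministic labels in one dimension, Frank \cite{frank} showed under general conditions that the optimal robust boundary can be taken within $\eps$ of the true one. Morris, Murray and Stinson \cite{morris} proved upper bounds on the displacement of the boundary, including for finite samples, when the class densities cross transversally. Zhang, Peng and Yang \cite{zhang} obtained minimax rates. These results do not compare the errors at two sample sizes. That requires leading constants, including at $n\asymp\eps^{-d}$, where a perturbation ball contains a bounded number of points on average.

Several of our arguments have precedents. Our large-sample bound uses a barrier, as do \cite{morris}. The facts about matchings in Lemma~\ref{lem:graph} are classical \cite{dm,shapley}. Comparing extremal boundary conditions is standard for monotone disordered systems \cite{aw}. Our balance identity is analogous to the conservation law used for mean-field matching in \cite{salez}. Sliding windows were used to study the location of the maximum of a stationary process in \cite{ss}.

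\section{Preliminaries}

Fix a norm $\|\cdot\|$ on $\bR^d$ with dual norm $\|\cdot\|_*$. Distances and closed balls $B(x,r)$ refer to this norm, and $|\cdot|$ is the Euclidean norm.

\paragraph{Data.} Under the distribution $\cD$, the input $x$ has a compactly supported $C^1$ density $\rho$, and $y=\sign g(x)$. Here $g$ is $C^2$ and $\nabla g\ne0$ on the boundary $\Gamma=\{g=0\}$. Let $\nu=\nabla g/|\nabla g|$, let $dS$ be the surface measure of $\Gamma$, and put
\[
d\sigma=\rho\,\|\nu\|_*\,dS,\qquad \Per=\sigma(\Gamma).
\]
A point $x\in\Gamma$ is \emph{regular} if $\rho(x)>0$ and $\|\cdot\|_*$ is $C^2$ near $\nu(x)$. At such a point, the best attack direction and the weighted mean curvature are
\[
\xi(x)=(\nabla\|\cdot\|_*)(\nu(x)),\qquad H(x)=\langle\nabla\log\rho(x),\xi(x)\rangle+\operatorname{div}_\Gamma\xi(x).
\]
We call $\cD$ \emph{nondegenerate} if $\Per>0$ and $\sigma$-almost every point is regular with $H\neq0$.

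An example for the Euclidean norm is a sphere $\Gamma$ near which $\rho$ is a positive constant. Among problems with $\Per>0$, nondegeneracy is generic for every $\ell^p$ norm, $1\le p\le\infty$. Indeed, the dual norm is smooth outside finitely many hyperplanes. By Fubini's theorem, after almost every rotation of the data, $\sigma$-almost every point is regular. Multiplying $\rho$ by $\exp\langle a,x\rangle$ and normalizing then changes $H$ to $H+\langle a,\xi\rangle$. By Fubini's theorem again, the result is nondegenerate for almost every $a\in\bR^d$.

\paragraph{Training.} Given $n$ i.i.d.\ points from $\cD$, adversarial training minimizes
\begin{equation}\label{eq:train}
\sum_{i=1}^n\ \sup_{\tilde x\in B(x_i,\eps)}\phi\big(y_if(\tilde x)\big)
\end{equation}
over $f\in\cF$ and predicts with $\sign f$. A loss $\phi:\bR\to[0,\infty)$ is \emph{admissible} if it is the 0-1 loss $\mathbf 1[u\le0]$, or if it is convex, non-increasing and differentiable at $0$ with $\phi'(0)<0$. A class $\cF$ is \emph{expressive} if it consists of all locally bounded Borel functions, or if it consists of continuous functions and approximates every continuous function uniformly on compact sets. ReLU networks of unrestricted width are an example.

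The \emph{conflict graph} joins two training points when their labels differ and their distance is at most $2\eps$. Its \emph{core} is the set of vertices that lie in every maximum independent set. A learning rule is \emph{fully trained} if it predicts $y_i$ on all of $B(x_i,\eps)$ for every core point $x_i$.

\begin{lemma}[Proof in Appendix~\ref{app:loss}]\label{lem:loss}
For every admissible $\phi$ and every $n$ there is $\gamma_n>0$ with the following property. Any rule that minimizes \eqref{eq:train} over an expressive class to within $\gamma_n$ is fully trained.
\end{lemma}

The objective \eqref{eq:train} ignores predictions outside the training balls, so a minimizer can be wrong on all of that region. An upper bound on the total error therefore needs a condition on the tiebreak. For $K\ge1$, a rule is \emph{$K$-local} if its prediction at each $x$ is the label of some training point within distance $K(\eps+\min_i\|x-x_i\|)$ of $x$.

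For a fully trained rule, this holds automatically with $K=3$ on the training balls, because a point outside the core has a neighbor in the conflict graph. Thus locality only restricts predictions that the objective does not see. For example, adversarial pruning \cite{yang} with the nearest neighbor rule, which predicts from a maximum independent set, is fully trained and $2$-local.

The generalization error $L_n$ is the probability, over the training set and an independent unperturbed test point, of a wrong prediction. We write $L_n^\partial\le L_n$ for the contribution of test points within distance $2K\eps$ of $\Gamma$. Rules may be randomized.

\section{Theoretical Results}

\subsection{Expressive Models}

Define the constant
\[
\kappa=2-4\log\frac{1+\sqrt e}{2}=0.8762\ldots
\]

\begin{theorem}[Proof in Appendices~\ref{app:flat} and~\ref{app:main}]\label{thm:main}
Let $d\ge2$, let $\cD$ be nondegenerate, and fix $K\ge1$ and $\eta>0$. There are $A,\eps_0>0$ such that the following hold for all $0<\eps<\eps_0$.
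\begin{enumerate}[label=(\alph*)]
\item For every $n\ge\eps^{-3d-4}$, every fully trained rule satisfies
\[
L_n\ge L_n^\partial\ge(1-\eta)\,\eps\Per .
\]
\item There is $n_1$ with $\lfloor A\eps^{-d}\rfloor\le n_1\le2A\eps^{-d}$ at which every fully trained rule satisfies
\[
L_{n_1}^\partial\le(\kappa+\eta)\,\eps\Per .
\]
If the rule is also $K$-local, the same bound holds for $L_{n_1}$.
\end{enumerate}
\end{theorem}

Since $1/\kappa>1.141$, a small choice of $\eta$ gives the following.

\begin{cor}\label{cor:main}
Let $d\ge2$, let $\cD$ be nondegenerate and fix $K\ge1$. For every sufficiently small $\eps>0$ there are $n_1<n_2$ such that every fully trained $K$-local rule has $L_n\ge1.14\,L_{n_1}$ for all $n\ge n_2$. Without locality, the same holds for $L^\partial$.
\end{cor}

The mechanism is as follows. Moving the decision boundary by less than $\eps$ protects some points of one class and exposes almost the same mass of the other. The robust risk is therefore constant, up to order $\eps^2$, over a band of boundaries whose clean errors range from $0$ to about $\eps\Per$. With a very large sample, training detects the second-order term, whose sign is that of $H$. It then moves the boundary to an edge of the band, where the clean error is largest. With fewer points, sampling noise hides this term and the boundary spends part of its area in the interior of the band.

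The last claim is the hard one. At $n\asymp\eps^{-d}$ the learned boundary solves a global optimization problem over about $\eps^{1-d}$ interacting cells. Such a system could have long-range order, and then even a tiny curvature would push it to one edge. Proposition~\ref{prop:unique} rules this out. We then slide the true boundary across the sample. After a displacement of $2\eps$ the relevant data are independent of the original data, and this forces the learned boundary to cross the interior of the band at a definite rate.

\subsection{Expressive Models with an Informed Tiebreak}

A better tiebreak makes the rise larger. Take any standard learning rule, and let $E_n$ be its generalization error on $\cD$. Its \emph{patched rule} picks a maximum independent set $I$ of the conflict graph, predicts $y_i$ on $B(x_i,\eps)$ for $i\in I$, and follows the standard rule elsewhere. It is an exact minimizer of \eqref{eq:train} for the 0-1 loss.

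\begin{theorem}[Proof in Appendix~\ref{app:patch}]\label{thm:patch}
Let $d\ge2$, let $\cD$ be nondegenerate, and suppose that $E_n=o(n^{-1/d})$. Then the patched rule satisfies
\[
\frac{\min_{n\le\eps^{-d}}L_n}{\inf_{n\ge\eps^{-3d-4}}L_n}\longrightarrow0\qquad\text{as }\eps\to0 .
\]
If $E_n=O(n^{-\alpha})$ with $\alpha>1/d$, this ratio is $O\big(\eps^{(\alpha d-1)/(\alpha+1)}\big)$.
\end{theorem}

The hypothesis holds, for example, for empirical risk minimization over a VC class containing the true labeling. This is the generic counterpart of the Manhattan model of \cite{min}, where the penalty also breaks ties in favor of an accurate classifier.

\subsection{Linear Classifiers with 0-1 Loss}

The sample sizes above are exponential in $d$. With a parametric class, the same mechanism acts at exponents that do not depend on $d$.

Let $d\ge1$ and $x=(u,t)$, where $u$ is uniform on the Euclidean unit ball of $\bR^{d-1}$ and, independently, $t$ has density $(2+t)/4$ on $[-1,1]$. Let $y=\sign t$, and let $\|\cdot\|$ be any $\ell^p$ norm. Here $\Per=1/2$. The learner returns an arbitrary minimizer of \eqref{eq:train}, for the 0-1 loss, among the functions $\langle w,x\rangle-b$ with $w\neq0$.

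\begin{theorem}[Proof in Appendix~\ref{app:linear}]\label{thm:linear}
There is $c_d<1$, independent of $p$ and of the tiebreak, such that as $\eps\to0$,
\[
\frac{L_n}{\eps\Per}\longrightarrow
\begin{cases}
c_d&\text{if }n=\lfloor\eps^{-a}\rfloor\text{ for a fixed }1<a<3,\\
1&\text{if }n\ge\eps^{-a}\text{ for a fixed }a>3.
\end{cases}
\]
Moreover, $c_1=2/\pi$ and $c_d=O\big(\sqrt{\log d/d}\big)$ as $d\to\infty$.
\end{theorem}

\section{Conclusion}

The weak adversary regime that \cite{min} established for the Gaussian model does not extend to expressive models on generic noise-free problems. There, reducing the radius delays the harm done by more data and reduces its absolute size, but its relative size stays bounded below.

Our results concern near-global minimizers and classes that touch. They do not cover label noise, classes separated by a margin, or the dynamics of gradient descent. We do not expect $\kappa$ to be sharp. It would be interesting to know whether the one-dimensional value $2/\pi$ can replace it in every dimension.

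\appendix

\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

A \emph{configuration} $G=(G^+,G^-)$ is a family of labeled points, which we identify with its conflict graph. Repeated locations count as distinct vertices. Let $m(G)$ be the size of a maximum matching. For a new labeled point $z$, put
\[
b(z;G)=m(G+z)-m(G)\in\{0,1\}.
\]

\begin{lemma}\label{lem:graph}
Let $G$ be a finite configuration.
\begin{enumerate}[label=(\roman*),nosep]
\item A vertex $v$ is in the core if and only if $b(v;G-v)=0$.
\item $b(z;G)=1$ if and only if $z$ is adjacent to a core vertex of $G$.
\item Adding points with the label of $z$ cannot increase $b(z;G)$. Adding points with the other label cannot decrease it.
\item Let $C^+$ be the positive part of the core and $N(C^+)$ its set of neighbors. Then $I_0=C^+\cup(G^-\setminus N(C^+))$ is a maximum independent set.
\end{enumerate}
\end{lemma}

\begin{proof}
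By K\H{o}nig's theorem, the independence number is $\alpha(G)=|G|-m(G)$. A vertex is in the core exactly when deleting it lowers $\alpha$, which gives (i). Next, $m(G+z)>m(G)$ exactly when some neighbor $v$ of $z$ has $m(G-v)=m(G)$, which gives (ii).

Put $U\vee V=(U^+\cup V^+,U^-\cap V^-)$ and $U\wedge V=(U^+\cap V^+,U^-\cup V^-)$. If $I\subseteq U$ and $J\subseteq V$ are independent, so are $I\vee J\subseteq U\vee V$ and $I\wedge J\subseteq U\wedge V$, and their sizes add up to $|I|+|J|$. Hence
\[
m(U\vee V)+m(U\wedge V)\le m(U)+m(V).
\]
Let $z$ be positive, $U^+\subseteq V^+$ and $U^-\supseteq V^-$. The inequality for the pair $U+z,V$ reads $b(z;V)\le b(z;U)$. This gives (iii), the negative case being symmetric.

The same observation shows that the maximum independent sets of $G$ are closed under $\wedge$. The meet of all of them has positive part $C^+$, and by maximality it equals $I_0$.
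\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Write $B_i=B(x_i,\eps)$. For the 0-1 loss, the points with zero loss form an independent set. Conversely, the positive and negative balls of an independent set form disjoint compact sets. Some continuous function, and hence some $f\in\cF$, has the correct strict sign on both. So the points on which a minimizer has zero loss form a maximum independent set, and $\gamma_n=1/2$ works.

Now let $\phi$ be convex, and let $-\psi$ be its right derivative. Then $\psi$ is nonnegative, non-increasing and continuous at $0$. Choose $\delta>0$ with
\[
n\big(\psi(-\delta)-\psi(\delta)\big)-\psi(\delta)\le-\psi(0)/2 .
\]
Given $f\in\cF$, let $a_i=\inf_{B_i}f$ for positive points and $c_j=\sup_{B_j}f$ for negative points. Then $a_i\le c_j$ along every edge. By symmetry, it suffices to show that $f$ is suboptimal by at least $\delta\psi(0)/2$ whenever some $i\in C^+$ has $a_i\le0$.

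Let $Z_u=\{i\in C^+:a_i<u\}$ and $Y_u=\{j\in N(C^+):c_j<u\}$. All neighbors of $Y_u$ in $C^+$ lie in $Z_u$, so $(I_0\setminus Z_u)\cup Y_u$ is independent. If $Z_u\neq\emptyset$, this set misses a core point and is not maximum. Therefore $|Y_u|\le(|Z_u|-1)_+$.

Let $\tilde f=\max\{f,\ \delta-R\dist(\cdot,\bigcup_{i\in C^+}B_i)\}$, with $R$ so large that $\tilde f=f$ on the balls of the negative points outside $N(C^+)$. Passing to $\tilde f$ lowers no $a_i$. It raises $a_i$ to at least $\max(a_i,\delta)$ on $C^+$, and raises $c_j$ to at most $\max(c_j,\delta)$ on $N(C^+)$. The objective thus changes by at most
\[
\int_{-\infty}^{\delta}\big(|Y_u|\,\psi(-u)-|Z_u|\,\psi(u)\big)\,du .
\]
For $u<0$ the integrand is nonpositive. For $0<u<\delta$ we have $1\le|Z_u|\le n$, so it is at most $-\psi(0)/2$. Finally, $\tilde f$ lies in $\cF$ or is a uniform limit of members of $\cF$ on the training balls. Hence $\gamma_n=\delta\psi(0)/4$ works.
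\end{proof}

\section{The Conflict Graph at a Flat Boundary}\label{app:flat}

In this appendix $\eps=1$. Fix a Euclidean unit vector $\nu$ and a vector $\xi$ with $\|\xi\|=1$ and $\langle\xi,\nu\rangle=\|\nu\|_*$. Write $z=p+t\xi$ with $p\in\nu^\perp\cong\bR^{d-1}$. The \emph{height} $t(z)=\langle z,\nu\rangle/\|\nu\|_*$ satisfies $|t(z)|\le\|z\|$. We call $\{t=0\}$ the \emph{wall}. Volumes are measured by $dp\,dt$, which is Lebesgue measure divided by $\|\nu\|_*$. Let $Q_L=[-L,L]^{d-1}$, and choose $r$ so that $\|z\|\le2$ implies $p\in Q_r$.

Let $\Pi^+$ and $\Pi^-$ be independent Poisson processes on $\bR^d$ with intensity $\lambda\,dp\,dt$, and set
\[
\omega_s=\big(\Pi^+\cap\{t>s\},\ \Pi^-\cap\{t<s\}\big).
\]
The law of $\omega_0$ is invariant under translations along the wall, and under $z\mapsto-z$ combined with an exchange of labels. We use the Mecke formula and the derivative formula for Poisson processes \cite[Chapters 4 and 19]{lp}.

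\subsection{Boundary Conditions}

For a locally finite configuration $\omega$, define
\[
\ob(z;\omega)=\lim_{R\to\infty}\max_G b(z;G),\qquad \ub(z;\omega)=\lim_{R\to\infty}\min_G b(z;G),
\]
where $G$ ranges over the finite configurations that agree with $\omega$ on $B(0,R)$. These monotone limits do not depend on the center of the balls. A point $v\in\omega$ is a \emph{core point} if $\ob(v;\omega-v)=0$. It then lies in the core of every finite configuration that agrees with $\omega$ on a large enough ball.

Suppose that $\omega^+\subset\{t\ge s\}$ and $\omega^-\subset\{t<s\}$. For boxes $U,V$, let $\omega[U,V]$ consist of the positive points with $p\in U$ and the negative points with $p\in V$. This graph has finitely many edges, so $m$ and $b$ are defined and Lemma~\ref{lem:graph} applies after discarding distant isolated vertices. Put
\[
\oG_L=\omega[Q_L,Q_{L+r}],\qquad \uG_L=\omega[Q_{L+r},Q_L].
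\]

\begin{lemma}\label{lem:sandwich}
Let $z$ be positive, with $t(z)\ge s$ and $p(z)\in Q_L$. If a finite configuration $G$ agrees with $\omega$ on $Q_{L+r}\times[s-4,t(z)+4]$, then $b(z;\uG_L)\le b(z;G)\le b(z;\oG_L)$. Consequently,
\[
b(z;\uG_L)\le\ub(z;\omega)\le\ob(z;\omega)\le b(z;\oG_L).
\]
As $L\to\infty$, the two outer terms converge to $\ub(z;\omega)$ and $\ob(z;\omega)$ respectively.
\end{lemma}

\begin{proof}
Delete the positive points of $G$ outside $Q_L\times[s,s+2]$. By Lemma~\ref{lem:graph}(iii), this cannot decrease $b$. With $z$ added, the resulting graph and $\oG_L$ differ only in isolated vertices. This gives the upper bound. Deleting instead the negative points outside $Q_L\times[s-2,s)$ gives the lower bound. The limits follow because $\oG_L$ and $\uG_L$ themselves agree with $\omega$ on any given ball once $L$ is large.
\end{proof}

\begin{prop}\label{prop:unique}
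For every $\lambda>0$ and every positive $z$ with $t(z)\ge0$, we have $\ob(z;\omega_0)=\ub(z;\omega_0)$ almost surely.
\end{prop}

\begin{proof}
\emph{Step 1: points on the wall.} Let $p^+$ and $p^-$ denote the wall point $p$ with a positive and a negative label. We claim that for all boxes $U,V$,
\begin{equation}\label{eq:balance}
\int_U\E\, b(p^+;\omega_0[U,V])\,dp=\int_V\E\, b(p^-;\omega_0[U,V])\,dp .
\end{equation}
Let $G^\delta$ consist of $\Pi^+\cap(U\times(0,\infty))$ and $\Pi^-\cap(V\times(-\infty,-\delta))$. Adding the points of $\Pi^+$ in $U\times(-\delta,0]$ gives $\omega_{-\delta}[U,V]$. Adding instead the points of $\Pi^-$ in $V\times[-\delta,0)$ gives $\omega_0[U,V]$. By translation invariance, the two additions raise $\E\,m$ by the same amount.

Each added point changes $m$ by at most one, so the event that two or more are added contributes $O(\delta^2)$. With probability $1-O(\delta)$, we have $G^\delta=\omega_0[U,V]$, and a point added at a given location has the same neighbors as its projection to the wall. Dividing by $\lambda\delta$ and letting $\delta\to0$ proves \eqref{eq:balance}.

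Lemma~\ref{lem:graph}(iii) gives $b(p^-;\oG_L)\le b(p^-;\uG_L)$. Let $\Delta_L$ be the volume of $Q_{L+r}\setminus Q_L$. Using \eqref{eq:balance} twice,
\begin{align*}
\int_{Q_L}\E\, b(p^+;\oG_L)\,dp
&=\int_{Q_{L+r}}\E\, b(p^-;\oG_L)\,dp
\le\int_{Q_L}\E\, b(p^-;\uG_L)\,dp+\Delta_L\\
&=\int_{Q_{L+r}}\E\, b(p^+;\uG_L)\,dp+\Delta_L
\le\int_{Q_L}\E\, b(p^+;\uG_L)\,dp+2\Delta_L .
\end{align*}
The number $\E[\ob(p^+;\omega_0)-\ub(p^+;\omega_0)]$ does not depend on $p$. By Lemma~\ref{lem:sandwich} it is at most $2\Delta_L/|Q_L|$, which tends to zero. This proves the proposition on the wall.

\emph{Step 2: inserted points.} Fix a positive wall point $w$ and a list $Z$ of $k$ positive points in $\{t\ge0\}$, possibly with repetitions. We claim that
\begin{equation}\label{eq:insert}
\ob(w;\omega_0+Z)=\ub(w;\omega_0+Z)\quad\text{almost surely.}
\end{equation}
By Step 1 and the multivariate Mecke formula, this holds for Lebesgue-almost every list in $\{t>0\}^k$. Choose a sequence of such lists $Z_j\to Z$. Almost surely, no negative point is at distance exactly $2$ from a member of $Z$. For large $j$, the members of $Z_j$ then have the same neighbors as those of $Z$. By Lemma~\ref{lem:sandwich}, both sides of \eqref{eq:insert} depend on the list only through these neighborhoods. This proves the claim.

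\emph{Step 3: all points.} Fix a sequence $w_1,w_2,\dots$ of positive wall points that visits each point of a countable dense subset of the wall infinitely often. Let $W_k=(w_1,\dots,w_k)$. Add $z$ and $W_k$ to $\oG_L$ one point at a time, with $z$ first or with $z$ last. The total increase of $m$ is the same. Letting $L\to\infty$ gives
\[
\ob(z;\omega_0)+\sum_{j=1}^k\ob(w_j;\omega_0+z+W_{j-1})
=\sum_{j=1}^k\ob(w_j;\omega_0+W_{j-1})+\ob(z;\omega_0+W_k).
\]
The same identity holds for $\ub$. By \eqref{eq:insert}, almost surely and for all $k$,
\begin{equation}\label{eq:telescope}
\ob(z;\omega_0)-\ub(z;\omega_0)=\ob(z;\omega_0+W_k)-\ub(z;\omega_0+W_k).
\end{equation}

Almost surely, $z$ has finitely many neighbors $v$, and each has height in $(-2,0)$. Such a $v$ is at distance less than $2$ from the wall, so it is adjacent to some $w_j$. For large $k$, the list $W_k$ contains more copies of $w_j$ than $w_j$ has neighbors. Every matching of $\oG_L+W_k$ leaves one of these copies unmatched, so every maximum matching covers $v$. Hence $v$ is not in the core, whatever the value of $L$. By Lemma~\ref{lem:graph}(ii), $\ob(z;\omega_0+W_k)=0$ for large $k$. The right side of \eqref{eq:telescope} then vanishes.
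\end{proof}

\subsection{The Height of the Learned Boundary}

For $t\ge s$, let $b_s(t)=\ob(t\xi;\omega_s)$, where $t\xi$ is labeled positive. Put $q_\lambda(t)=\E\,b_0(t)$. Lemmas~\ref{lem:graph} and~\ref{lem:sandwich} give three properties.
\begin{enumerate}[label=(P\arabic*),nosep]
\item The joint law of the $b_s(t)$ is invariant under adding the same constant to $s$ and $t$.
\item $b_s(t)$ is non-decreasing in $s$, since raising $s$ removes positive points and adds negative ones.
\item $b_s(t)$ depends only on $\Pi^+$ at heights in $(s,s+2]$ and on $\Pi^-$ at heights in $[s-2,s)$. In particular, $b_0(\cdot)$ and $b_2(\cdot)$ are independent.
\end{enumerate}
By (P1) and (P2), $q_\lambda$ is non-increasing. It vanishes for $t>2$. Let $I_\lambda=\int_0^2q_\lambda(t)\,dt$.

\begin{lemma}\label{lem:mean}
For every $\Lambda>0$, we have $\int_0^\Lambda I_\lambda\,d\lambda\le\Lambda$.
\end{lemma}

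\begin{proof}
Let $G_L=\omega_0[Q_L,Q_L]$. The derivative formula and the symmetry between the labels give
\[
\frac{d}{d\lambda}\E\,m(G_L)=2\int_{Q_L\times(0,2)}\E\,b(z;G_L)\,dp\,dt ,
\]
where $z$ is positive. Fix $\ell$. If $p\in Q_{L-\ell-r}$, Lemma~\ref{lem:sandwich}, centered at $p$, bounds the integrand below by $\E\,b(t\xi;\uG_\ell)$. By Proposition~\ref{prop:unique}, this tends to $q_\lambda(t)$ as $\ell\to\infty$. So the derivative, divided by $|Q_L|$, has lower limit at least $2I_\lambda$ as $L\to\infty$.

On the other hand, $m(G_L)$ is at most the number of positive points in $Q_L\times(0,2]$. At intensity $\Lambda$ this number has mean $2\Lambda|Q_L|$. Integrate over $\lambda$ and apply Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $\eta>0$, and let $\mu$ be $\lambda$ times the volume of $B(0,\eta)$. For $t\ge0$,
\begin{equation}\label{eq:ball}
\bP\big(B((t+\eta)\xi,\eta)\text{ contains no core point of }\omega_0\big)\le q_\lambda(t)+\mu^{-1/2}.
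\end{equation}
For $0\le t'\le t<2-2\eta$,
\begin{equation}\label{eq:both}
\bP\big(b_0(t')=b_0(t)=1\big)\ge1-q_\lambda(2-t-2\eta)-\mu^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be the event in \eqref{eq:ball}. The number $N$ of points of $\omega_0$ in the ball is Poisson with mean $\mu$, and all of them have height at least $t$. By the Mecke formula, the expected number that are not core points is at most $\mu q_\lambda(t)$. Hence
\[
\mu\,\bP(E)-\sqrt\mu\le\E[N\mathbf 1_E]\le\mu q_\lambda(t),
\]
which is \eqref{eq:ball}.

By reflection, the ball $B((t-2+\eta)\xi,\eta)$ contains a negative core point with at least the probability in \eqref{eq:both}. Such a point is within distance $2$ of both $t'\xi$ and $t\xi$. Now apply Lemma~\ref{lem:graph}(ii).
\end{proof}

\begin{prop}\label{prop:flat}
Let $u_\lambda(t)$ be the probability that $B(t\xi,1)$ contains no positive core point of $\omega_0$. For every $M<\infty$,
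\[
\limsup_{\Lambda\to\infty}\ \frac1\Lambda\int_\Lambda^{2\Lambda}\Big(2\int_0^Mu_\lambda(t)\,dt\Big)d\lambda\le\kappa .
\]
\end{prop}

\begin{proof}
By Helly's theorem, every sequence $\lambda_k\to\infty$ has a subsequence along which $q_{\lambda_k}$ converges pointwise to a non-increasing function $q$. Take $t'=t$ in \eqref{eq:both}, let $k\to\infty$, and then let $\eta\to0$. This gives
\begin{equation}\label{eq:sym}
q(t)+q(2-t)\ge1\quad\text{for almost every }t\in(0,2).
\end{equation}
Thus $\liminf_{\lambda\to\infty}I_\lambda\ge1$. Together with Lemma~\ref{lem:mean}, this yields
\begin{equation}\label{eq:density}
\frac1\Lambda\int_0^{\Lambda}|I_\lambda-1|\,d\lambda\longrightarrow0 .
\end{equation}

Now suppose in addition that $I_{\lambda_k}\to1$. Then \eqref{eq:sym} is an equality almost everywhere. In particular, $q\le1/2$ on $(1,2)$.

Fix $t\in(0,2)$ and $\delta=2/N<t$ with $N$ an integer. The process $Z_s=b_s(t+s)$ is stationary by (P1), and $Z_0,Z_2$ are independent by (P3). If $Z_0=1$ and $Z_2=0$, then $Z$ drops in one of $N$ consecutive steps of length $\delta$. For small $\eta$, it follows that
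\begin{align*}
q_\lambda(t)\big(1-q_\lambda(t)\big)
&\le N\,\bP\big(b_0(t)=1,\ b_\delta(t+\delta)=0\big)\\
&\le N\,\bP\big(b_\delta(t)=1,\ b_\delta(t+\delta)=0\big)&&\text{by (P2)}\\
&=N\,\bP\big(b_0(t-\delta)=1,\ b_0(t)=0\big)&&\text{by (P1)}\\
&\le N\big(q_\lambda(t-\delta)-1+q_\lambda(2-t-2\eta)+\mu^{-1/2}\big)&&\text{by \eqref{eq:both}}.
\end{align*}
Letting $k\to\infty$ and then $\eta\to0$, we obtain $q(t)(1-q(t))\le\frac2\delta\big(q(t-\delta)-q(t)\big)$ for almost every $t$. Letting $N\to\infty$ gives
\[
-q'\ge\tfrac12\,q(1-q)\quad\text{almost everywhere.}
\]
On the part of $(1,2)$ where $q>0$, the function $\log\frac q{1-q}$ is therefore nonpositive and non-increasing, with derivative at most $-1/2$ almost everywhere. Hence $q(1+v)\le1/(1+e^{v/2})$ for $0<v<1$, and
\[
2\int_1^2q(t)\,dt\le\int_0^1\frac{2\,dv}{1+e^{v/2}}=\kappa .
\]

We have shown that $\limsup_k2\int_1^2q_{\lambda_k}\le\kappa$ whenever $\lambda_k\to\infty$ and $I_{\lambda_k}\to1$. So for each $\theta>0$ there is $\theta'>0$ such that $2\int_1^2q_\lambda\le\kappa+\theta$ for all large $\lambda$ with $|I_\lambda-1|\le\theta'$. By \eqref{eq:density}, the remaining $\lambda$ have density zero. The average of $2\int_1^2q_\lambda$ over $\lambda\in[\Lambda,2\Lambda]$ thus has upper limit at most $\kappa$.

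Finally, let $\eta<1/2$. The ball $B(t\xi,1)$ contains $B((t+1-\eta)\xi,\eta)$, so \eqref{eq:ball} gives
\[
\int_0^Mu_\lambda(t)\,dt\le\int_1^2q_\lambda(t)\,dt+2\eta+M\mu^{-1/2}.
\]
Average over $\lambda$, let $\Lambda\to\infty$, and then let $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $P$ be the law of $x$ and $P_n$ the empirical measure. Constants $c,C>0$ do not depend on $\eps$, $n$ or the rule. We first prove a local version of part (a).

\begin{lemma}\label{lem:barrier}
Every regular $x_0\in\Gamma$ with $H(x_0)\ne0$ has a neighborhood $U$ in $\Gamma$ with the following property. Let $U_0\subset U$ be compact, let $\eps$ be small enough, and let $n\ge\eps^{-3d-4}$. Then the errors of any fully trained rule within distance $\eps$ of $U_0$ have expected mass at least $\eps\,\sigma(U_0)-C\eps^{3/2}$.
\end{lemma}

\begin{proof}
Exchanging the labels changes the sign of $H$, so assume that $H(x_0)>0$.

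\emph{Coordinates.} Near $x_0$, the field $\xi$ is $C^1$, with $\|\xi\|=1$ and $\langle\xi,\nu\rangle=\|\nu\|_*$. The Hessian of $\|\cdot\|_*$ at $\nu$ is symmetric and annihilates $\nu$, so $D_\Gamma\xi$ maps the tangent space into itself. For small $U$ and $r_0$, the map $\Phi(x,t)=x+t\xi(x)$ is a $C^1$ diffeomorphism from $U\times(-r_0,r_0)$ onto an open set, and $\Phi(x,t)$ has label $\sign t$. Write $(\pi,\tau)$ for its inverse. Then $\nabla\tau=\nu/\|\nu\|_*$, with $\nu$ evaluated at $\pi$. In these coordinates $dP=J\,dt\,dS$, where
\[
J(x,t)=\rho(\Phi(x,t))\,\|\nu(x)\|_*\det\big(\mathrm{Id}+tD_\Gamma\xi(x)\big).
\]
Since $\partial_tJ(x,0)=\rho\|\nu\|_*H$, we may shrink the chart so that $J\le C$ and $c\le\partial_tJ\le C$.

\emph{A barrier.} Choose a $C^1$ function $\psi:U\to[0,2]$ that equals $0$ on $U_0$ and equals $2$ outside a compact subset of $U$. Let
\[
T=\{\Phi(x,t):\ \eps\psi(x)<t<2\eps\},\qquad N=\{g<0\}\cap\big(T+B(0,2\eps)\big).
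\]
For small $\eps$, the set $T+B(0,2\eps)$ lies in a fixed compact subset of the chart. The gradient of $\|\cdot\|_*$ at $\nabla\tau$ is $\xi$, and $\langle\nabla(\psi\circ\pi),\xi\rangle=0$. By Taylor's theorem, the function $F=\tau-\eps\,\psi\circ\pi$ satisfies $\|\nabla F\|_*\le1+C\eps^2$ on that compact set. Since $F>0$ on $T$, integrating along segments gives
\begin{equation}\label{eq:N}
N\subseteq\{\Phi(x,t):\ \eps\psi(x)-2\eps-C\eps^3\le t<0\}.
\end{equation}

\emph{Optimality.} Let $I_0$ be the maximum independent set from Lemma~\ref{lem:graph}(iv). Adding all training points in $T$ and removing all those in $N$ leaves it independent. Therefore
\[
nP_n(T)\le|I_0\cap T|+|I_0\cap N| .
\]
Partition $\bR^d$ into congruent cubes of diameter $\eps^3$. Let $S_+$ be the part of $T$ covered by cubes that meet $I_0\cap T$. Let $S_-$ be the part of $N$ covered by cubes that meet $I_0\cap N$. Then $P_n(T)\le P_n(S_+)+P_n(S_-)$ and $\dist(S_+,S_-)\ge2\eps-2\eps^3$.

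At most $C\eps^{1-3d}$ cubes meet $T\cup N$. So $T$, $S_+$ and $S_-$ belong to a deterministic family of at most $\exp(C\eps^{1-3d})$ sets. Hoeffding's maximal inequality gives
\begin{equation}\label{eq:opt}
\E\big[P(T)-P(S_+)-P(S_-)\big]\le C\sqrt{\eps^{1-3d}/n}\le C\eps^{5/2}.
\end{equation}

\emph{Comparison along lines.} Let $\theta(x)=\inf\{t:\Phi(x,t)\in S_+\}$, with $\theta(x)=2\eps$ if this set is empty. Then $\eps\psi\le\theta\le2\eps$. By \eqref{eq:N} and the separation of $S_+$ from $S_-$, every $\Phi(x,t)\in S_-$ satisfies
\[
\eps\psi(x)-2\eps-C\eps^3\le t\le\theta(x)-2\eps+2\eps^3 .
\]
It follows that
\begin{align*}
P(T)-P(S_+)-P(S_-)
&\ge\int_U\int_{\eps\psi(x)}^{\theta(x)}\big(J(x,t)-J(x,t-2\eps)\big)\,dt\,dS-C\eps^3\\
&\ge2c\eps\int_{U_0}\theta\,dS-C\eps^3 .
\end{align*}
With \eqref{eq:opt}, this yields $\E\int_{U_0}\theta\,dS\le C\eps^{3/2}$.

Each point of $S_+$ is within $\eps^3$ of a positive core point. A fully trained rule therefore predicts $+1$, wrongly, at $\Phi(x,t)$ whenever $x\in U_0$ and $\theta(x)+\eps^3-\eps<t<0$. These points have mass at least
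\[
\int_{U_0}\int_{-\eps}^0J\,dt\,dS-C\int_{U_0}(\theta+\eps^3)\,dS .
\]
The first term is $\eps\sigma(U_0)+O(\eps^2)$. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The neighborhoods in Lemma~\ref{lem:barrier} cover $\sigma$-almost all of $\Gamma$. By inner regularity, there are finitely many disjoint compact sets, each inside one such neighborhood, of total measure at least $(1-\eta/2)\Per$. For small $\eps$, their $\eps$-neighborhoods are disjoint. Summing the bounds of the lemma gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Call a test point \emph{uncovered} if no core point with its label lies within distance $\eps$ of it. Let $V_n$ be the expected mass of the uncovered points within distance $2K\eps$ of $\Gamma$. This number does not depend on the rule, and $L_n^\partial\le V_n$ for every fully trained rule. Let $n(a)=\lfloor a\eps^{-d}\rfloor$.

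\emph{Near the boundary.} For a suitable constant $M$ and compact $\Gamma_0\subseteq\Gamma$, every point of the support counted in $V_n$ has the form $x+\eps s\nu(x)$ with $x\in\Gamma_0$ and $|s|\le M$. Let $\pi_\eps(x,s,a)$ be the probability that this point is uncovered at sample size $n(a)$. The area formula gives
\begin{equation}\label{eq:tube}
\frac{V_{n(a)}}{\eps}\le\int_{\Gamma_0}\int_{-M}^M\rho(x)\,\pi_\eps(x,s,a)\,ds\,dS+O(\eps).
\end{equation}

Fix $a>0$, $s>0$ and $x$ with $\rho(x)>0$. Rescale the sample by $z\mapsto(z-x)/\eps$. In any fixed box, the rescaled labeled sample converges in total variation to $\omega_0$, with normal $\nu=\nu(x)$ and $\lambda=a\rho(x)\|\nu\|_*$. Indeed, the binomial number of points in the box converges to a Poisson number, their density converges uniformly, and the rescaled set $\{g>0\}$ converges in measure to $\{t>0\}$.

Fix a large $L$, and couple the two configurations in a sufficiently large box. On the event that they agree, apply Lemma~\ref{lem:sandwich} to $\omega_0-v$. It shows that each positive point $v\in B(s\nu,1)$ of $\omega_0$ with $b(v;\oG_L-v)=0$ lies in the core of the whole sample. Let $\eps\to0$ and then $L\to\infty$. Since $s\nu$ has height $s/\|\nu\|_*$, we obtain
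\[
\limsup_{\eps\to0}\pi_\eps(x,s,a)\le u_\lambda\big(|s|/\|\nu\|_*\big).
\]
The same holds for $s<0$ by symmetry. Substitute $t=|s|/\|\nu\|_*$ in \eqref{eq:tube}. Proposition~\ref{prop:flat}, applied at each $x$, and the reverse Fatou lemma now give
\begin{equation}\label{eq:near}
\limsup_{A\to\infty}\ \limsup_{\eps\to0}\ \frac1A\int_A^{2A}\frac{V_{n(a)}}{\eps}\,da
\le\kappa\int_\Gamma\rho\|\nu\|_*\,dS=\kappa\Per .
\end{equation}

\emph{Away from the boundary.} Suppose that a $K$-local rule errs at a point $z$ with $\dist(z,\Gamma)\in(r_j,2r_j]$, where $r_j=2^{j+1}K\eps$ and $j\ge0$. All points with the other label are farther than $r_j$ from $z$, so
\[
\min_i\|z-x_i\|>r_j/K-\eps\ge r_j/(2K).
\]
The part of the support in this shell can be divided into at most $Cr_j^{1-d}$ cells of diameter at most $r_j/(2K)$. An error can occur only in a cell without training points. A cell of mass $v$ thus contributes at most $v(1-v)^n\le1/n$. Summing over $j$ and using $d\ge2$,
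\begin{equation}\label{eq:far}
L_n\le V_n+C\eps^{1-d}/n .
\end{equation}

For $n=n(a)$ with $a\ge A$, the last term is at most $2C\eps/A$. Choose $A$ so large that $2C/A\le\eta\Per/3$ and the inner upper limit in \eqref{eq:near} is at most $(\kappa+\eta/3)\Per$. For each small $\eps$, some $a\in[A,2A]$ then has $V_{n(a)}\le(\kappa+2\eta/3)\eps\Per$. Take $n_1=n(a)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:patch}}\label{app:patch}

Patching the ball $B(x_i,\eps)$ can create errors only if $\dist(x_i,\Gamma)\le\eps$. This has probability at most $C\eps$, and the ball has mass at most $C\eps^d$. Hence
\[
L_n\le E_n+Cn\eps^{d+1}.
\]
At $n=\lfloor a\eps^{-d}\rfloor$ with $a\in(0,1)$ fixed, the right side is at most $Ca\eps+o(\eps)$. Since $a$ is arbitrary, the numerator in the theorem is $o(\eps)$. If $E_n=O(n^{-\alpha})$ with $\alpha>1/d$, take $n=\lfloor\eps^{-(d+1)/(\alpha+1)}\rfloor\le\eps^{-d}$, which gives $L_n=O(\eps^{\alpha(d+1)/(\alpha+1)})$.

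The patched rule is fully trained. By Theorem~\ref{thm:main}(a), the denominator is at least $\eps\Per/2$ for small $\eps$. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

We identify $(\beta,\theta)\in\bR\times\bR^{d-1}$ with the function $h(u)=\beta+\langle\theta,u\rangle$. Let $\Theta_R=\{|\beta|+|\theta|\le R\}$. Then $h\in\Theta_1$ exactly when $|h|\le1$ on the unit ball.

\begin{lemma}\label{lem:limit}
The two limits in Theorem~\ref{thm:linear} hold with $c_d=\E\,\E_u|h^*(u)|$. Here $h^*$ is the almost surely unique minimizer on $\Theta_1$ of a continuous centered Gaussian process $X$ with
\[
\E\big(X(h)-X(h')\big)^2=\E_u|h(u)-h'(u)| .
\]
\end{lemma}

\begin{proof}
In this proof, constants may depend on $d$. Let $R_\eps$ denote the population robust 0-1 risk. The sets of robustly misclassified inputs,
\[
\{x:\ \sign(t)(\langle w,x\rangle-b)\le\eps\|w\|_*\},
\]
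are fixed Boolean combinations of halfspaces. Their VC dimension is therefore bounded uniformly in $\eps$. By the relative deviation inequalities \cite[Theorem 5.1]{bbl}, with probability at least $1-1/n$ all these sets $S$ satisfy
\[
|P_n(S)-P(S)|\le C\Big(\sqrt{P(S)\log n/n}+\log n/n\Big).
\]
The classifier $\sign(t+\eps)$ has robust risk $\eps-\eps^2/2$. Since $\log n/n=o(\eps)$, every minimizer $\hat f$ satisfies, on this event,
\begin{equation}\label{eq:erm}
R_\eps(\hat f)\le\eps-\eps^2/2+C\sqrt{\eps\log n/n}.
\end{equation}
The complementary event contributes $o(\eps)$ to $L_n$, and we discard it.

If the coefficient of $t$ is nonpositive, the clean error is at least $3/8$. Otherwise the classifier has the form $\sign(t-\eps h(u))$, and its clean error is at least
\[
\tfrac14\,\E_u\min(\eps|h|,1)\ge c\min\big(\eps(|\beta|+|\theta|),1\big).
\]
So by \eqref{eq:erm}, $\hat f$ corresponds to some $\hat h\in\Theta_R$ for a fixed $R\ge1$. On $\Theta_R$, the clean error is $\frac\eps2\E_u|h|+O(\eps^2)$. Up to a null set, the robust error set is
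\[
S_h=\{0<t\le\eps(h(u)+r)\}\cup\{\eps(h(u)-r)\le t<0\},
\]
where $r=\|(\eps\theta,1)\|_*\in[1,1+C\eps]$.

\emph{The case $a>3$.} Replacing $r$ by $1$ gives $P(S_h)\ge\E_u\chi(h(u))$ for a continuous function $\chi$. Direct integration shows that $\chi(v)=\eps+\eps^2v/2$ on $[-1,1]$. Its slope is at least $\eps/4$ on $[1,R]$ and at most $-\eps/4$ on $[-R,-1]$. Thus
\[
P(S_h)\ge\eps-\eps^2/2+\tfrac12\eps^2\,\E_u|h+1| .
\]
The last term of \eqref{eq:erm} is $o(\eps^2)$. Hence $\E_u|\hat h+1|\to0$ uniformly on our event, and $L_n/(\eps/2)\to1$.

\emph{The case $1<a<3$.} Let $X_\eps(h)=\sqrt{n/\eps}\,(P_n-P)(S_h)$. We apply the central limit theorem for changing classes \cite[Theorem 19.28]{vdv} to the functions $\eps^{-1/2}\mathbf 1_{S_h}$. Its hypotheses hold for the following reasons.
\begin{itemize}[nosep]
\item The VC dimension is uniformly bounded, which controls the entropy integral.
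\item The envelope $\eps^{-1/2}\mathbf 1[|t|\le C\eps]$ has bounded second moment. It satisfies the Lindeberg condition because $n\eps\to\infty$.
\item Squared $L^2$ distances are at most $C(|\beta-\beta'|+|\theta-\theta'|)$.
\item The covariances converge, as one sees by substituting $t=\eps s$.
\end{itemize}
So $X_\eps$ converges weakly, in the supremum norm on $\Theta_R$, to a continuous centered Gaussian process $X$. On $\Theta_1$ its increments have the stated variance, since both ends of $S_h$ move with $h$ and the density of $t$ at $0$ is $1/2$.

Uniformly on $\Theta_R$, we have $P(S_h)=\eps+\frac\eps2\E_u(|h|-1)_++O(\eps^2)$. Therefore $\hat h$ minimizes
\[
X_\eps(h)+\tfrac12\sqrt{n\eps}\ \E_u(|h|-1)_++O\big(\sqrt{n\eps^3}\big).
\]
The last term tends to zero. The middle term vanishes on $\Theta_1$ and diverges uniformly outside any neighborhood of it. A continuous Gaussian process on a compact set whose increments have positive variance has an almost surely unique minimizer \cite[Lemma 2.6]{kp}. The almost sure representation of weak convergence now shows that $\hat h\to h^*$ in distribution. Bounded convergence finishes the proof.
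\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
It remains to estimate $c_d$. Write $h^*=(\beta^*,\theta^*)$. The process $W(\beta)=X(\beta,0)-X(0,0)$ is a two-sided standard Brownian motion. Almost surely its minimum on $[-1,1]$ is not at an endpoint, so $h^*\neq(\pm1,0)$. Every other $h\in\Theta_1$ has $\E_u|h|<1$, and hence $c_d<1$. For $d=1$, L\'evy's arcsine law gives
\[
c_1=\int_{-1}^1\frac{|\beta|\,d\beta}{\pi\sqrt{1-\beta^2}}=\frac2\pi .
\]

Now let $d$ be large. From here on, constants are absolute. We use Gaussian concentration and the inequalities of Sudakov and Dudley \cite[Chapters 5, 7 and 8]{vershynin}. Put $s=\E|u_1|\asymp d^{-1/2}$ and
\[
M(\beta)=\max_{|\theta|\le1-|\beta|}\big(X(\beta,0)-X(\beta,\theta)\big).
\]
For fixed $\beta$, the process being maximized vanishes at $\theta=0$ and has increment variance $s|\theta-\theta'|$. By scaling, $\E M(\beta)=m_0\sqrt{1-|\beta|}$, where $m_0=\E M(0)$. The unit ball contains $2^{d-1}$ points at mutual distance at least $1/2$. Sudakov's inequality therefore gives $m_0\ge c\sqrt{ds}\ge c'd^{1/4}$.

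Let $\Delta=\sup_\beta|M(\beta)-\E M(\beta)|$. Each $M(\beta)-\E M(\beta)$ is sub-Gaussian with variance proxy $s$. On a grid of mesh $d^{-3}$, the largest deviation thus has mean at most $C\sqrt{s\log d}$.

To pass from the grid to all $\beta$, let $O$ be the largest value of $|X(h)-X(h')|$ over pairs in $\Theta_1$ with $|\beta-\beta'|+|\theta-\theta'|\le2d^{-3}$. Then $|M(\beta)-M(\beta')|\le2O$ whenever $|\beta-\beta'|\le d^{-3}$. In the canonical metric of $X$, the set $\Theta_1$ is covered by $(3/v^2)^d$ balls of radius $v\le1$. Dudley's inequality gives
\[
\E O\le C\int_0^{2d^{-3/2}}\sqrt{d\log(3/v^2)}\,dv\le C\sqrt{\log d}\,/\,d .
\]
Altogether, $\E\Delta\le Cd^{-1/4}\sqrt{\log d}$.

Since $\beta^*$ minimizes $W-M$, comparison with $\beta=0$ gives
\[
m_0\big(1-\sqrt{1-|\beta^*|}\big)\le2\Delta-W(\beta^*).
\]
The left side is at least $m_0|\beta^*|/2$. Hence
\[
\frac{m_0}4|\beta^*|\le2\Delta+\sup_\beta\Big(-W(\beta)-\frac{m_0}4|\beta|\Big).
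\]
The supremum of a one-sided Brownian motion with drift $-m_0/4$ has mean $2/m_0$. It follows that
\[
\E|\beta^*|\le\frac{8\,\E\Delta}{m_0}+\frac{16}{m_0^2}\le C\sqrt{\frac{\log d}{d}} .
\]
Finally $c_d\le\E|\beta^*|+s$, which completes the proof.
\end{proof}

\end{document}
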